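# Nonsmooth Online Convex Optimization against Completely Adaptive Adversaries Takes $2^{d/2}$ Simultaneous Queries per Round, up to Polynomial Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-point bandit convex optimization, a player submits $k$ points on each round and sees the loss only at those points. A completely adaptive adversary picks the loss after seeing all $k$ of them. Agarwal, Dekel and Xiao (2010) showed that $d+1$ points suffice against this adversary in dimension $d$, provided that the losses are smooth. We determine, up to a factor polynomial in $d$, how many are needed for convex Lipschitz losses without smoothness. On every convex body of dimension $d\ge3$, any randomized player with $k<2^{d/2}/(2e)$ suffers regret linear in the horizon $T$. Conversely, with $k=d^{O(1)}2^{d/2}$ exact values per round, a deterministic but computationally inefficient player has regret $O(\sqrt{dT\log T})$, and $O(d\log T)$ for exp-concave losses. Hence the threshold for sublinear regret is finite, independent of $T$, and equal to $2^{d/2+O(\log d)}$.

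## 1 Introduction

Consider a game of $T$ rounds on a convex body $\mathcal K\subset\mathbb R^d$. On each round a player names $k$ points, an adversary selects a convex loss, and the player learns the $k$ values of the loss and pays their average. The player's *regret* is

$$\mathrm{Reg}_T=\sum_{t=1}^T\frac1k\sum_{i=1}^k\ell_t(y_{t,i})-\min_{x\in\mathcal K}\sum_{t=1}^T\ell_t(x).$$

Agarwal, Dekel and Xiao (2010) introduced this game to interpolate between bandit feedback and full information. When the adversary cannot see the current queries, they showed that two randomized queries give $\tilde O(\sqrt T)$ regret for all convex Lipschitz losses. Duchi et al. (2015) and Shamir (2017) later sharpened the dependence on $d$.

We study the *completely adaptive* adversary of Algorithm 1, who moves after seeing the queries. Against it, Agarwal et al. showed that one query is useless, and that $d+1$ queries recover the full information rates in $T$. Their positive result uses finite differences and assumes that the losses are smooth. We ask how far it can be extended without that assumption.

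**Algorithm 1** The $k$-point game against a completely adaptive adversary

> **for** $t=1,\dots,T$ **do**
> &emsp;The player announces $y_{t,1},\dots,y_{t,k}\in\mathcal K$, all at once.
> &emsp;Knowing these points, the adversary picks a convex Lipschitz loss $\ell_t$.
> &emsp;The player observes $\ell_t(y_{t,1}),\dots,\ell_t(y_{t,k})$ exactly and pays their average.
> **end for**

Known results suggest that nonsmoothness might cost little. A single nonsmooth convex function can be minimized deterministically from polynomially many values (Protasov, 1996), and a randomized method can approximate a subgradient from $\tilde O(d)$ values (Lee et al., 2018). Recent lower bounds for convex minimization from exact values are nearly quadratic in $d$ (Kerger, 2026; Zhang et al., 2026), while the exponential cost of determinism found by Kornowski (2026) concerns nonconvex functions. On the other hand, our adversary can put kinks between the queries however close together they are. It is therefore not clear that any fixed $k$ suffices. We know of no published bound in either direction for nonsmooth losses in this game, beyond the lower bounds that already hold for affine losses.

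For $d\ge3$ and $k<2^{d/2}/(2e)$, we prove that every player has linear regret. With $1$-Lipschitz losses on the unit ball, the expected regret per round is at least

$$\varepsilon_{k,d}=\Big(1-\frac1d\Big)\Big(2(ek)^{-2/(d-2)}-1\Big).\tag{1}$$

In dimension 100, a million queries per round still leave regret $0.47\,T$. If $k=e^{o(d)}$, the bound is $(1-o(1))T$, which is no better than always playing the center.

For $k=d^{O(1)}2^{d/2}$, we give a deterministic player with regret $O(\sqrt{dT\log T})$. This is the harder direction, and it shows that the base $\sqrt2$ in the lower bound is exact. The player does not estimate a subgradient. It keeps a distribution over comparators and chooses queries whose answers, whatever they are, certify that its move is good on average over that distribution. The query set comes from an entropy inequality.

Several ingredients have precedents. The lower bound uses the equal-mass power diagrams of Aurenhammer et al. (1998) and spherical isoperimetry. The closest adversary we know is that of Kerger (2026), who also leaves the slopes of a max-affine function undetermined and converts the volume of the feasible slopes into width. In the upper bound, working with the least favorable outcome consistent with the feedback is standard in partial monitoring (Rustichini, 1999). Our alternation of contractions and random shifts resembles the recursion behind the kernel of Bubeck et al. (2021). The entropy estimate adapts Rioul's (2017) proof of the entropy power inequality by Knothe maps. It also steers an information density by feedback, an idea used for channel coding by Wagner et al. (2020).

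**Notation and Assumptions:** Throughout, $d\ge3$, $\|\cdot\|$ is the Euclidean norm, and $\mathcal B$ is its unit ball. The set $\mathcal K$ is compact and convex, with $r\mathcal B\subseteq\mathcal K\subseteq D\mathcal B$ for some $r>0$. Unless stated otherwise, losses are convex and $G$-Lipschitz on $\mathcal K$. A loss $\ell$ is $\sigma$-strongly convex if $\ell-\frac\sigma2\|\cdot\|^2$ is convex, and $\alpha$-exp-concave if $e^{-\alpha\ell}$ is concave. The player knows $T$ and the parameters of the loss class. Logarithms are natural, $H$ is Shannon entropy, and $C,C_1,C_2,\dots$ are absolute constants.

## 2 Linear regret below the threshold

The adversary will report values that leave a large set of possible slopes at every query. It will then choose the slopes to favor a hidden comparator. The first lemma, a version of the theorem of Aurenhammer et al. (1998), supplies the values. Let $\mathcal S$ be the unit sphere of $\mathbb R^{m+1}$, where $m\ge1$, and let $\omega$ be its uniform probability measure.

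**Lemma 1** *For distinct $a_1,\dots,a_n\in\mathbb R^{m+1}$, there are $v_1,\dots,v_n\in\mathbb R$ such that each of the sets*

$$S_i=\{g\in\mathcal S:\ v_j\ge v_i+\langle g,a_j-a_i\rangle\ \text{ for all } j\}$$

*has measure $\omega(S_i)=1/n$.*

**Proof:** Let $\Psi(v)=\int\max_i(\langle g,a_i\rangle-v_i)\,d\omega(g)+\frac1n\sum_iv_i$. Adding a constant to all the $v_i$ does not change $\Psi$. On the hyperplane $\sum_iv_i=0$ we have $\Psi(v)\ge\max_i(-v_i)$, so $\Psi$ attains its minimum. Ties in the maximum have measure zero, and hence $\partial_i\Psi=1/n-\omega(S_i)$. These derivatives vanish at a minimizer. ∎

The next lemma shows how far all of these sets reach in a common random direction.

**Lemma 2** *Let $S_1,\dots,S_n\subseteq\mathcal S$ be closed sets of measure at least $1/n$, and let $u\sim\omega$. Then*

$$\mathbb E\min_i\max_{g\in S_i}\langle g,u\rangle\ge2(en)^{-2/m}-1.$$

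**Proof:** Write $\mathrm{cap}(\phi)$ for the measure of a cap of angular radius $\phi$. For $\phi\le\pi/2$ it is proportional to

$$\sin^m\phi\int_0^1w^{m-1}(1-w^2\sin^2\phi)^{-1/2}\,dw.$$

The integral increases with $\phi$, and $\mathrm{cap}(\pi/2)=1/2$. Thus $\mathrm{cap}(\phi)\le\sin^m\phi$.

Define $\theta\in(0,\pi/2]$ by $\sin^m\theta=1/n$, so that $\omega(S_i)\ge\mathrm{cap}(\theta)$. The spherical isoperimetric inequality (see Figiel et al., 1977) says that the closed $\psi$-neighborhood of such a set has measure at least $\mathrm{cap}(\theta+\psi)$. Apply it with $\psi=\pi-\theta-\phi$, where $0\le\phi\le\theta$. By a union bound, with probability at least $1-n\sin^m\phi$, every $S_i$ has a point within angle $\psi\le\pi-2\phi$ of $u$.

On this event, $W=\min_i\max_{g\in S_i}\langle g,u\rangle$ is at least $2\sin^2\phi-1$. Since $W\ge-1$ always, substituting $s=\sin^2\phi$ gives

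$$\mathbb E\,\frac{1+W}2\ge\int_0^{n^{-2/m}}(1-ns^{m/2})\,ds=\frac m{m+2}\,n^{-2/m}\ge(en)^{-2/m}.\qquad∎$$

The lower bound also covers players who vary the number of queries, an extension proposed by Agarwal et al. (2010). Such a player announces $k_t\ge1$ points on round $t$ and pays their average loss.

**Theorem 3** *Let $1\le k<2^{d/2}/(2e)$, so that $\varepsilon_{k,d}>0$. There is a completely adaptive adversary with convex $G$-Lipschitz losses such that every randomized player with $\mathbb E\sum_tk_t\le kT$ has*

$$\mathbb E\,\mathrm{Reg}_T\ge\varepsilon_{k,d}\,GrT.$$

**Proof:** Before the game, the adversary draws $x^*$ uniformly from the sphere of radius $r$.

On round $t$, let $\bar y$ be the mean of the queries. Take a hyperplane through the origin that is orthogonal to $\bar y$, and let $\Pi$ be the orthogonal projection onto it. Let $a_1,\dots,a_n$, with $n\le k_t$, be the distinct projections of the queries. Apply Lemma 1 inside this hyperplane, with $m=d-2$. All these choices follow a fixed rule that ignores $x^*$. Now pick $g_i\in S_i$ minimizing $\langle g_i,x^*\rangle$, and set

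$$\ell_t(x)=G\max_i\big(v_i+\langle g_i,x-a_i\rangle\big).$$

This loss is convex and $G$-Lipschitz. If $y$ is a query with $\Pi y=a_j$, then

$$v_i+\langle g_i,y-a_i\rangle\le v_j\quad\text{for all } i,\tag{2}$$

with equality for $i=j$. Hence $\ell_t(y)=Gv_j$. The answers do not depend on $x^*$, so by induction all queries are independent of $x^*$.

Let $G\bar v$ be the player's loss on this round. Averaging (2) over the queries and using $\langle g_i,\bar y\rangle=0$ gives $v_i-\langle g_i,a_i\rangle\le\bar v$. Therefore

$$G\bar v-\ell_t(x^*)\ge G\min_i\max_{g\in S_i}\langle g,-\Pi x^*\rangle.$$

Given the queries, the direction of $\Pi x^*$ is uniform in the hyperplane and independent of its length. The mean length is $\kappa r$, where $\kappa$ depends only on $d$ and $\kappa\ge\mathbb E\|\Pi x^*\|^2/r^2=1-1/d$. By Lemma 2, the conditional expectation of the right-hand side is at least

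$$\kappa Gr\big(2(ek_t)^{-2/(d-2)}-1\big).$$

This expression is convex and decreasing in $k_t$. Summing over $t$ and applying Jensen's inequality proves the theorem. ∎

**Corollary 4** *Let $k$ be as in Theorem 3.*

*(i) For every deterministic $k$-point player, some sequence of convex $G$-Lipschitz losses fixed in advance forces $\mathrm{Reg}_T\ge\varepsilon_{k,d}GrT$.*

*(ii) For $0<\sigma\le\varepsilon_{k,d}G/r$, a completely adaptive adversary with $\sigma$-strongly convex, $(G+\sigma D)$-Lipschitz losses forces $\mathbb E\,\mathrm{Reg}_T\ge\varepsilon_{k,d}GrT/2$ on every $k$-point player.*

**Proof:** For (i), fix an $x^*$ for which the regret is at least its mean, and simulate the game in advance. For (ii), add $\frac\sigma2\|x\|^2$ to each loss. The answers still do not depend on $x^*$, and the regret against $x^*$ falls by at most $\sigma r^2/2$ per round. ∎

## 3 Exponential weights above the threshold

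We first describe what finitely many values reveal about slopes. For a finite set $Y\subset\mathbb R^d$ and a convex $F:\mathbb R^d\to\mathbb R$, define

$$\mathcal C_y=\{g: F(a)\ge F(y)+\langle g,a-y\rangle\ \text{ for all } a\in Y\},\qquad \Lambda_{Y,F}(x)=\max_{y\in Y}\inf_{g\in\mathcal C_y}\langle g,x\rangle.$$

The set $\mathcal C_y$ contains every subgradient at $y$ of every convex function that agrees with $F$ on $Y$. Thus $\Lambda_{Y,F}(x)$ is a slope in direction $x$ that the values certify. The following theorem, proved in Section 4, is the core of the upper bound.

**Theorem 5** *Let $\mu$ be a probability measure with mean zero whose support is finite and spans $\mathbb R^d$. There is a set $Y\ni0$ with $|Y|\le d^C2^{d/2}$ such that*

$$\int\Lambda_{Y,F}\,d\mu\ge0\qquad\text{for every convex } F:\mathbb R^d\to\mathbb R.$$

The theorem yields a form of Jensen's inequality in which each point may use a different function.

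**Lemma 6** *Let $\mu$ be a finitely supported distribution on $\mathcal K$ with mean $\bar x$. Let $Y$ satisfy the conclusion of Theorem 5 for the law of $x-\bar x$. Suppose that $\bar x+\delta Y\subseteq\mathcal K\cap(\bar x+\xi\mathcal B)$, where $\delta>0$. If $f$ and the functions $f_x$ are convex and $G'$-Lipschitz on $\mathcal K$, and all agree on $\bar x+\delta Y$, then*

$$\sum_x\mu(x)f_x(x)\ge f(\bar x)-2G'\xi.$$

**Proof:** Extend all the functions to convex $G'$-Lipschitz functions on $\mathbb R^d$, and put $F(y)=f(\bar x+\delta y)/\delta$. Let $y$ attain the maximum in $\Lambda_{Y,F}(x-\bar x)$, and let $g$ be a subgradient of $f_x$ at $\bar x+\delta y$. Then $g\in\mathcal C_y$ and $\|g\|\le G'$, so

$$f_x(x)\ge f(\bar x+\delta y)+\langle g,x-\bar x-\delta y\rangle\ge f(\bar x)+\Lambda_{Y,F}(x-\bar x)-2G'\xi.$$

Averaging over $\mu$ finishes the proof. ∎

Let $\mathcal X$ consist of a maximal $(D/T)$-separated subset of $\mathcal K$ together with $0,re_1,\dots,re_d$. A volume comparison gives $|\mathcal X|\le(3T)^d+d+1\le(4T)^d$. Algorithm 2 runs exponential weights on $\mathcal X$, charging each point the smallest loss consistent with the answers. Every $\mu_t$ has full support, so $x_t$ is interior to $\mathcal K$ and a suitable $\delta_t$ exists.

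**Algorithm 2** Exponential weights on lower envelopes

> **Input:** Loss class $\mathcal F$, learning rate $\eta$, radius $\xi$.
> **for** $t=1,\dots,T$ **do**
> &emsp;Let $\mu_t(x)\propto\exp(-\eta\sum_{s<t}L_s(x))$ on $\mathcal X$, and let $x_t$ be its mean.
> &emsp;Take $Y_t$ from Theorem 5 for the law of $x-x_t$ under $\mu_t$.
> &emsp;Choose $\delta_t>0$ with $x_t+\delta_tY_t\subseteq\mathcal K\cap(x_t+\xi\mathcal B)$.
> &emsp;Query $x_t+\delta_tY_t$, repeating $x_t$ to reach $k$ queries.
> &emsp;Set $L_t(x)=\inf\{f(x): f\in\mathcal F\text{ agrees with the answers}\}$.
> **end for**

**Theorem 7** *Let $k\ge d^C2^{d/2}$, and let a completely adaptive adversary choose the losses from $\mathcal F$.*

*(i) If $\mathcal F$ is the class of convex $G$-Lipschitz functions, then Algorithm 2 with $\eta=\sqrt{2\log|\mathcal X|/T}/(GD)$ and $\xi=D/T$ satisfies*

$$\mathrm{Reg}_T\le GD\sqrt{2dT\log(4T)}+4GD.$$

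*(ii) If $\mathcal F$ is the class of $\alpha$-exp-concave $G$-Lipschitz functions, then Algorithm 2 with $\eta=\alpha$ and $\xi=De^{-2\alpha GD}/T$ satisfies*

$$\mathrm{Reg}_T\le\frac d\alpha\log(4T)+4GD.$$

**Proof:** In both cases $L_t\le\ell_t$, and $L_t$ is $G$-Lipschitz. Moving the queries to $x_t$ and moving the comparator to $\mathcal X$ each cost at most $GD$ in total. Hence

$$\mathrm{Reg}_T\le\sum_t\ell_t(x_t)-\min_{x\in\mathcal X}\sum_tL_t(x)+2GD.\tag{3}$$

For (i), taking the infimum over each $f_x$ in Lemma 6 gives $\ell_t(x_t)\le\int L_t\,d\mu_t+2GD/T$. The range of $L_t$ has length at most $2GD$. The standard bound for exponential weights (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2) then reads

$$\sum_t\int L_t\,d\mu_t-\min_{x\in\mathcal X}\sum_tL_t(x)\le\frac{\log|\mathcal X|}\eta+\frac{\eta G^2D^2T}2.$$

Combining these inequalities with (3) proves (i).

For (ii), each consistent $f\in\mathcal F$ has $f(x_t)=\ell_t(x_t)$. The function $-\exp(-\alpha(f-\ell_t(x_t)))$ is therefore convex and $\alpha Ge^{2\alpha GD}$-Lipschitz. Lemma 6, applied to these functions, gives

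$$\int e^{-\alpha(L_t-\ell_t(x_t))}\,d\mu_t\le1+\frac{2\alpha GD}T.$$

It follows that $\ell_t(x_t)\le-\frac1\alpha\log\int e^{-\alpha L_t}d\mu_t+2GD/T$. The logarithmic terms telescope to at most $\min_{x\in\mathcal X}\sum_tL_t(x)+\frac1\alpha\log|\mathcal X|$, and (3) completes the proof. ∎

Theorems 3 and 7 together locate the threshold.

**Corollary 8** *Let $k^*$ be the least $k$ for which the minimax expected regret in Algorithm 1, over convex $G$-Lipschitz losses, is $o(T)$. For every convex body of dimension $d\ge3$,*

$$\frac{2^{d/2}}{2e}\le k^*\le\big\lceil d^C2^{d/2}\big\rceil.$$

## 4 Constructing the query set

We now prove Theorem 5, dropping the subscripts of $\Lambda$ when they are clear. Three properties follow directly from the definition:

- $\Lambda$ is positively homogeneous in $x$ and in $F$, with $\Lambda(0)=0$.
- Enlarging $Y$ cannot decrease $\Lambda$.
- Adding an affine function with slope $\theta$ to $F$ adds $\langle\theta,\cdot\rangle$ to $\Lambda$.

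Moreover, suppose that $y\in Y$ and that $y-x=\sum_ap_aa$ is a convex combination of points of $Y$. Averaging the inequalities that define $\mathcal C_y$ gives

$$\Lambda(x)\ge F(y)-\sum_ap_aF(a).\tag{4}$$

Our plan is to add many instances of (4) so that the values of $F$ cancel. To do so we build a chain of distributions by two alternating steps. The first replaces points by averages of points, which loses entropy. The second shifts these averages along directions drawn from $\mu$, which can restore it. The densities in both steps are bounded by about $2^{d/2}$, so a random sample of that size can carry them out.

Write $Q_l=\mathbb Z^d\cap[-l,l]^d$ and $\tau=1/(2d)$. The averaging step is the following lemma, proved in Appendix A.

**Lemma 9** *There is an absolute constant $C_1>0$ with the following property. Let $\rho\ge d$ and $0\le l\le\rho$ be integers, and put $\Gamma=\rho^{C_1}2^{d/2}$. For every distribution $\nu$ on $Q_l$, there are a distribution $\zeta$ on $Q_l$ and weights $p(a|z)\ge0$ such that, for all $a$ and all $z\in\operatorname{supp}\zeta$:*

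*(i) $\sum_{a'}p(a'|z)\le1-\tau$ and $\sum_{z'}\zeta(z')p(a|z')\le(1-\tau)\nu(a)$.*

*(ii) $p(a|z)\le\Gamma\nu(a)$.*

*(iii) $\|z-\sum_{a'}p(a'|z)a'\|_\infty\le2$.*

*(iv) $H(\zeta)\ge H(\nu)-\log\Gamma$.*

In the shifting step, a full shift may make the density too large. We then stop early, at a moment when the shift has already produced enough entropy.

**Lemma 10** *Let $M\ge1$ be an integer and let $\Delta\ge1$. Let $X$ and $z$ be independent, finitely supported random vectors in $\mathbb Z^d$, with $\|X\|_1\le M$. There are functions $\lambda=\lambda(X,z)\in[0,1]$ and $y=y(X,z)\in\mathbb Z^d$, and a positive function $q$ on $\mathbb Z^d$ with $\sum_aq(a)\le4M$, such that:*

*(i) $\|y-z-\lambda X\|_\infty\le1$ and $\|y-z\|_\infty\le M$.*

*(ii) $\mathbb P(y=a)\le q(a)$ and $\mathbb P(y=a\mid X)\le8dM\Delta\,q(a)$ for all $a$.*

*(iii) $H(y)\ge H(z)+(1-\mathbb E\lambda)\log\Delta-\log(9M^2)$.*

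**Proof:** Walk from $0$ to $X$ by unit lattice steps. Coordinate $i$ makes its $j$-th step at time $j/|X_i|$, and ties are broken by index. Pad the walk with idle steps at time $1$. This gives points $X^0=0,\dots,X^M=X$ and times $0=\lambda_0\le\dots\le\lambda_M=1$ with $\|X^s-\lambda_sX\|_\infty\le1$. Define

$$q(a)=\sum_{s=0}^M\mathbb E\,(4d)^{-\|a-z-X^s\|_1}.$$

Since $\sum_{a\in\mathbb Z^d}(4d)^{-\|a\|_1}=(1+\frac2{4d-1})^d\le2$, the total mass of $q$ is at most $4M$. Its values at neighboring lattice points differ by a factor of at most $4d$. Also $q(a)\ge\sum_s\mathbb P(z+X^s=a)$.

Let $\zeta$ be the law of $z$. Let $S$ be the first $s$ with $\zeta(z)\ge\Delta\,q(z+X^s)$, or $M$ if there is none. Put $y=z+X^S$ and $\lambda=\lambda_S$. Then (i) and the first part of (ii) hold.

We always have $\zeta(z)\le4d\Delta\,q(y)$. For $S=0$ this follows from $\zeta\le q$. For $S>0$ it follows from $\zeta(z)<\Delta\,q(z+X^{S-1})$. Given $X$, at most $M+1$ values of $z$ lead to $y=a$, which proves the rest of (ii).

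Finally,

$$H(y)\ge\mathbb E\log\frac1{q(y)}=H(z)+\mathbb E\log\frac{\zeta(z)}{q(y)}.$$

The last logarithm is at least $\log\Delta$ on the event $\lambda<1$, whose probability is at least $1-\mathbb E\lambda$. Elsewhere it is at least $-\log(1+q(y)/\zeta(z))$. By independence,

$$\mathbb E\,\frac{q(y)}{\zeta(z)}\le\sum_{s=0}^M\mathbb E\sum_{b\in\mathbb Z^d}q(b+X^s)\le8M^2,$$

and Jensen's inequality gives (iii). ∎

Put $R=20d^2$ and $Y_0=\{0,\pm Re_1,\dots,\pm Re_d\}$. Call a convex $F$ *normalized* if $F\ge0$ everywhere and $F\le R$ on $Y_0$. For such $F$ and any $Y\supseteq Y_0$, inequality (4) with $y=0$ and homogeneity give

$$\Lambda(x)\ge-\|x\|_1.\tag{5}$$

One chain improves this crude bound by a factor $16d$ on a noticeable part of $\mu$.

**Lemma 11** *There is $\beta=\beta(d)=\Omega(1/d)$ with the following property. For every finitely supported distribution $\mu$ on $\{x:\|x\|_1=1\}$, there are a set $Y\supseteq Y_0$ of size $d^{O(1)}2^{d/2}$ and a function $\gamma:\operatorname{supp}\mu\to[0,1]$ such that, for every normalized $F$,*

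$$\int\gamma\,d\mu\ge\beta\qquad\text{and}\qquad\int\gamma\Lambda_{Y,F}\,d\mu\ge-\frac\beta{16d}.$$

**Proof:** Set

$$M=C_2d^4,\qquad\rho=M^2,\qquad\Gamma=\rho^{C_1}2^{d/2},\qquad\Delta=9e^2M^2\Gamma,\qquad\beta=\frac1{4\log\Delta}.$$

Since $\log\Delta=O(d+\log M)$, a large enough absolute integer $C_2$ ensures

$$\log|Q_\rho|\le M\qquad\text{and}\qquad96\,dR\log\Delta\le M.\tag{6}$$

In particular $\beta=\Omega(1/d)$, and $1/\rho\le\min\{\tau/2,\ 1/(2\log\Delta)\}$.

*The chain.* Let $x\sim\mu$, and obtain $X$ by rounding the coordinates of $Mx$ toward zero. Let $\nu_0$ be the point mass at $0$. For $n=1,\dots,M$, apply Lemma 9 to $\nu_{n-1}$ to get $\zeta_n$ and $p_n$. Draw $z_n\sim\zeta_n$ independently of $x$, and apply Lemma 10 to $(X,z_n)$ to get $\lambda_n$, $y_n$ and $q_n$. Let $\nu_n$ be the law of $y_n$. It is supported on $Q_{nM}\subseteq Q_\rho$.

The two entropy bounds and the choice of $\Delta$ give

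$$H(\nu_n)-H(\nu_{n-1})\ge2-\mathbb E\lambda_n\,\log\Delta.$$

Since $H(\nu_0)=0$ and $H(\nu_M)\le M$, summing yields

$$\frac1M\sum_{n=1}^M\mathbb E\lambda_n\ge\frac1{\log\Delta}.\tag{7}$$

*The sample.* Put $B=8dM\Delta$ and $A=12M\rho^2B$. Independently for each $n\ge1$ and $a\in\operatorname{supp}\nu_n$, select the pair $(n,a)$ with probability $\pi_n(a)=\min\{1,Aq_n(a)\}$. Let $w_n(a)=1/\pi_n(a)$ if it is selected, and $w_n(a)=0$ otherwise. Put $w_0(0)=1$. Let $Y$ consist of $Y_0$ and all selected points.

Consider a function $f$ on $\operatorname{supp}\nu_n$ with $\sum_a|f(a)|\le1$ and $|f|\le Bq_n$. The variables $(w_n(a)-1)f(a)$ are independent and centered, and they vanish when $\pi_n(a)=1$. Each is bounded by $B/A$, and their variances sum to at most $B/A$. By Bernstein's inequality,

$$\Big|\sum_a(w_n(a)-1)f(a)\Big|\le\frac1\rho\tag{8}$$

fails with probability at most $2\exp(-A/(3B\rho^2))=2e^{-4M}$.

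By Lemmas 9 and 10, each of the following functions of $a$ meets both conditions on $f$:

- (a) $p_{n+1}(a|z)$ and $p_{n+1}(a|z)\,a_i/\rho$, for $n<M$, $z\in\operatorname{supp}\zeta_{n+1}$ and $i\le d$.
- (b) $\mathbb E[\lambda_n\mathbf 1\{y_n=a\}\mid X]$, for each value of $X$.
- (c) $\mathbb E[\mathbf 1\{y_n=a\}\,p_n(b|z_n)]/\nu_{n-1}(b)$, for $b\in\operatorname{supp}\nu_{n-1}$.
- (d) $\nu_n(a)$.

Over all $n$ there are at most $M(d+4)|Q_\rho|\le e^{2M}$ such functions. The expected number of selected pairs is at most $4M^2A$. By a union bound and Markov's inequality, some outcome satisfies (8) for all these functions and selects at most $8M^2A=d^{O(1)}2^{d/2}$ pairs. Fix that outcome, which does not depend on $F$. From now on, expectations are over $x$ and $z_n$ only.

*The cancellation.* Let $F$ be normalized. Fix $n$ and values of $x$ and $z_n$ for which $w_n(y_n)>0$, so that $y_n\in Y$. Put $\tilde p(b)=w_{n-1}(b)\,p_n(b|z_n)$. By Lemma 9 and (8) for family (a), which is not needed when $n=1$,

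$$\sum_b\tilde p(b)\le1-\frac\tau2,\qquad\Big\|z_n-\sum_b\tilde p(b)b\Big\|_\infty\le3.$$

Together with Lemma 10(i) and $\|X-Mx\|_\infty\le1$, this shows that

$$\Big\|y_n-\lambda_nMx-\sum_b\tilde p(b)b\Big\|_1\le5d=\frac{\tau R}2.$$

The convex hull of $Y_0$ is the $\ell_1$ ball of radius $R$. Hence $y_n-\lambda_nMx$ is a convex combination that puts weights $\tilde p(b)$ on points $b\in Y$ and the remaining weight on $Y_0$. By (4),

$$\lambda_nM\Lambda(x)\ge F(y_n)-\sum_bw_{n-1}(b)\,p_n(b|z_n)F(b)-R.\tag{9}$$

Define

$$\gamma_n(x)=\mathbb E[\lambda_nw_n(y_n)\mid x],\qquad F_n=\sum_aw_n(a)\nu_n(a)F(a).$$

Family (c) gives $\mathbb E[w_n(y_n)p_n(b|z_n)]\le(1-\tau+1/\rho)\nu_{n-1}(b)\le\nu_{n-1}(b)$. Family (d) gives $\mathbb E\,w_n(y_n)\le2$. Multiply (9) by $w_n(y_n)$, take expectations, and use $F\ge0$ to obtain

$$M\int\gamma_n\Lambda\,d\mu\ge F_n-F_{n-1}-2R.$$

Let $\gamma=\frac1{2M}\sum_n\gamma_n$. Since $F_0=F(0)\le R$ and $F_M\ge0$, summing over $n$ and using (6) gives

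$$\int\gamma\Lambda\,d\mu\ge-\frac{3R}{2M}\ge-\frac\beta{16d}.$$

Finally, family (b) gives $|\gamma_n(x)-\mathbb E[\lambda_n\mid x]|\le1/\rho$. Thus $0\le\gamma\le1$, and (7) gives $\int\gamma\,d\mu\ge\frac12(1/\log\Delta-1/\rho)\ge\beta$. ∎

Repeating the construction covers almost all of $\mu$.

**Lemma 12** *For every finitely supported nonnegative measure $\mu$ on $\mathbb R^d$, there is a set $Y\supseteq Y_0$ of size $d^{O(1)}2^{d/2}$ such that, for every normalized $F$,*

$$\int\Lambda_{Y,F}\,d\mu\ge-\frac1{8d}\int\|x\|_1\,d\mu.$$

**Proof:** By homogeneity we may assume that $\mu$ is a distribution on the $\ell_1$ unit sphere. Start from $\mu_0=\mu$. While $\mu_j$ has mass greater than $1/(16d)$, apply Lemma 11 to its normalization to get $\gamma_j$, and set $\mu_{j+1}=(1-\gamma_j)\mu_j$. Each step removes at least a $\beta$ fraction of the mass, so there are $O(d\log d)$ steps.

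Let $Y$ be the union of the sets obtained. Then $\int\gamma_j\Lambda\,d\mu_j\ge-\frac1{16d}\int\gamma_j\,d\mu_j$, so the removed parts together contribute at least $-1/(16d)$. By (5), so does the remainder. ∎

The remaining error is proportional to the nonlinearity of $F$ on $Y_0$. That same nonlinearity creates a gap in Jensen's inequality, and the gap is large enough to cancel the error.

**Proof of Theorem 5:** The set $\mathcal Z=\{\int\chi(x)\,x\,d\mu:|\chi|\le1\}$ is compact and spans $\mathbb R^d$. Choose $d$ of its vectors with the largest absolute determinant, as for a barycentric spanner. The theorem is invariant under invertible linear maps, so we may assume that these vectors are $e_1,\dots,e_d$. Maximality gives $\mathcal Z\subseteq[-1,1]^d$, and hence $\int|x_i|\,d\mu\le1$ for every $i$.

Write $e_i=\int\chi_i(x)\,x\,d\mu$ with $|\chi_i|\le1$, and put $\mu_{i,\pm}=(1\pm\chi_i)\mu$. Then

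$$\mu_{i,+}+\mu_{i,-}=2\mu,\qquad\int x\,d\mu_{i,\pm}=\pm e_i,\qquad\int\|x\|_1\,d\mu_{i,\pm}\le2d.$$

Let $Y$ be the union of the sets that Lemma 12 gives for these $2d$ measures. It has size $d^{O(1)}2^{d/2}$, and

$$\int\Lambda_{Y,F}\,d\mu_{i,\pm}\ge-\frac14\qquad\text{for every normalized } F.\tag{10}$$

Now let $F$ be any convex function. Since $\mu$ has mean zero, we may subtract a supporting affine function and assume $F\ge F(0)=0$. If $F$ vanishes on $Y_0$, then all its positive multiples are normalized, and (5) gives $\Lambda\ge0$.

Otherwise, rescale so that $\max_{Y_0}F=F(w)=R$ for some $w\in Y_0$. A subgradient $g$ at $w$ has $\langle g,w\rangle\ge R$, so $\|g\|_\infty\ge1$. With $\theta=g/\|g\|_\infty$, we have for all $y$

$$F(y)\ge\frac{F(y)}{\|g\|_\infty}\ge\langle\theta,y-w\rangle\ge\langle\theta,y\rangle-R.$$

Therefore both $F$ and $F'=(F-\langle\theta,\cdot\rangle+R)/3$ are normalized, and $\Lambda_{Y,F}=\langle\theta,\cdot\rangle+3\Lambda_{Y,F'}$. Choose $i$ with $|\theta_i|=1$, and let $s$ be the sign of $\theta_i$. Applying (10) to $F'$ on $\mu_{i,s}$ and to $F$ on $\mu_{i,-s}$ gives

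$$2\int\Lambda_{Y,F}\,d\mu\ge\Big(1-\frac34\Big)-\frac14=0.\qquad∎$$

## 5 Discussion

The smoothness assumption in the $(d+1)$-point results of Agarwal et al. (2010) cannot be dropped. Without it, the number of simultaneous queries needed against a completely adaptive adversary is $2^{d/2+O(\log d)}$. By Corollary 4(i) and Theorem 7, deterministic players face the same threshold against oblivious adversaries, whereas randomized players need only two queries there.

Several questions remain. The exponent $C$ produced by our proof is large, and we have not determined the polynomial factor in the threshold. Above the threshold, we do not know whether the factor $\sqrt{d\log T}$ in Theorem 7(i) is necessary. Below it, we have only a lower bound on the regret per round. On the unit ball, that bound is asymptotically exact for $k=e^{o(d)}$ and vanishes at the correct exponential rate. It would be interesting to know whether $2k^{-2/d}-1$ is asymptotically exact in between.

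## References

Agarwal, A., Dekel, O., & Xiao, L. (2010). Optimal algorithms for online convex optimization with multi-point bandit feedback. *Proceedings of the 23rd Annual Conference on Learning Theory*.

Aurenhammer, F., Hoffmann, F., & Aronov, B. (1998). Minkowski-type theorems and least-squares clustering. *Algorithmica, 20*, 61–76.

Bubeck, S., Eldan, R., & Lee, Y. T. (2021). Kernel-based methods for bandit convex optimization. *Journal of the ACM, 68*(4).

Cesa-Bianchi, N., & Lugosi, G. (2006). *Prediction, learning, and games*. Cambridge University Press.

Duchi, J. C., Jordan, M. I., Wainwright, M. J., & Wibisono, A. (2015). Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory, 61*, 2788–2806.

Figiel, T., Lindenstrauss, J., & Milman, V. D. (1977). The dimension of almost spherical sections of convex bodies. *Acta Mathematica, 139*, 53–94.

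Kerger, P. (2026). Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335.

Kornowski, G. (2026). The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837.

Lee, Y. T., Sidford, A., & Vempala, S. S. (2018). Efficient convex optimization with membership oracles. *Proceedings of the 31st Conference on Learning Theory*.

Protasov, V. Yu. (1996). Algorithms for approximate calculation of the minimum of a convex function from its values. *Mathematical Notes, 59*, 69–74.

Rioul, O. (2017). Yet another proof of the entropy power inequality. *IEEE Transactions on Information Theory, 63*. arXiv:1606.05969.

Rustichini, A. (1999). Minimizing regret: The general case. *Games and Economic Behavior, 29*, 224–243.

Shamir, O. (2017). An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *Journal of Machine Learning Research, 18*(52).

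Wagner, A. B., Shende, N. V., & Altuğ, Y. (2020). A new method for employing feedback to improve coding performance. *IEEE Transactions on Information Theory, 66*.

Zhang, H., Zhang, C., Qi, Z., & Lin, Z. (2026). Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.

## A Proof of Lemma 9

We write $\nu$ as the image of a Gaussian vector $cU+sN$, where $c^2+s^2=1$, and average over $N$. This costs a density of roughly $s^{-d}$ and an entropy of $\log c^{-d}$. The two balance at $c=s=1/\sqrt2$, which is the source of $2^{d/2}$. With fixed $c$ and $s$, the log-density would fluctuate by about $\sqrt d$. We remove this fluctuation by adjusting them one coordinate at a time.

**Proof:** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $h=\frac12\log2$ and $m=\lceil256\log(2d\rho^4)\rceil$.

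*Step 1: a Gaussian vector with bounded conditional density.* Let $U_1,N_1,\dots,U_d,N_d$ be independent standard normals. Starting from $S_0=0$, define for $j=1,\dots,d$

$$b_j=S_{j-1}\mathbf 1\{|S_{j-1}|\le\tfrac14\},\qquad s_j=e^{b_j-h},\qquad c_j=\sqrt{1-s_j^2},$$

$$V_j=c_jU_j+s_jN_j,\qquad W_j=\frac{V_j^2-N_j^2}2,\qquad S_j=S_{j-1}+\frac{W_j}{m+d-j}.$$

Given the past, $V_j$ is standard normal. Thus $V$ is a standard Gaussian vector and $(S_j)$ is a martingale.

We have $|W_j|\le(U_j^2+N_j^2)/2$, and the right-hand side is a standard exponential variable. Conditionally on the past, it follows that $\mathbb E|W_j|^n\le n!$, and so $\mathbb Ee^{\theta W_j}\le e^{2\theta^2}$ for $|\theta|\le1/2$. Since $\sum_{n\ge m}n^{-2}\le2/m$, we get $\mathbb Ee^{\theta S_j}\le e^{4\theta^2/m}$ for $|\theta|\le m/2$. Taking $\theta=\pm m/32$ shows that the event $\mathcal E=\{\max_j|S_j|\le1/4\}$ satisfies

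$$\mathbb P(\mathcal E^c)\le2de^{-m/256}\le\rho^{-4}.\tag{11}$$

All the variables above can be recovered recursively from $(U,V)$. Given $U$, the density of $V$ relative to the standard Gaussian is

$$\prod_j\frac{\varphi(N_j)}{s_j\,\varphi(V_j)}=\exp\Big(dh+\sum_j(W_j-b_j)\Big).$$

On $\mathcal E$ we have $b_j=S_{j-1}$ for every $j$, so

$$\sum_j(W_j-b_j)=\sum_iW_i\Big(1-\frac{d-i}{m+d-i}\Big)=mS_d\le\frac m4.$$

Hence, for every Borel set $\mathcal A$,

$$\mathbb P(V\in\mathcal A,\ \mathcal E\mid U)\le e^{m/4}\,2^{d/2}\,\mathbb P(V\in\mathcal A).\tag{12}$$

We also need the cost of these adjustments. The function $b\mapsto\frac12\log(1-e^{2b}/2)$ is smooth on $[-\frac14,\frac14]$, with value $-h$ and derivative $-1$ at zero. Thus $\log c_j\ge-h-b_j-C_3b_j^2$. Since $\mathbb ES_{j-1}=0$,

$$|\mathbb Eb_j|=\big|\mathbb ES_{j-1}\mathbf 1\{|S_{j-1}|>\tfrac14\}\big|\le4\,\mathbb ES_{j-1}^2.$$

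Moreover, $\mathbb Eb_j^2\le\mathbb ES_{j-1}^2\le2/(m+d-j)$. Summing over $j$ gives

$$\sum_j\mathbb E\log c_j\ge-dh-O(\log d).\tag{13}$$

*Step 2: the entropy of the conditional mean.* Write $[x]=\lfloor x+\frac12\rfloor$. We build a lattice vector $A\sim\nu$ from $V$ by a Knothe map. Given $A_{<j}$, consider the distribution with density $\nu(n\mid A_{<j})$ on each interval $[n-\frac12,n+\frac12)$, $n\in\mathbb Z$. Let $\tilde A_j$ be its right-continuous quantile function evaluated at $\Phi(V_j)$, and put $A_j=[\tilde A_j]$. Define

$$Z_j=(1-\tau)\,\mathbb E[\tilde A_j\mid U],\qquad\hat z_j=[Z_j],\qquad J_j=(1-\tau)\,\mathbb E\Big[\frac{c_j\,\varphi(V_j)}{\nu(A_j\mid A_{<j})}\ \Big|\ U\Big].$$

These are functions of $U_1,\dots,U_j$, and $\hat z\in Q_l$.

Fix $U_{<j}$. The quantities $c_j$, $s_j$ and $A_{<j}$ do not depend on $U_j$. For fixed $N$, therefore, $\tilde A_j$ is nondecreasing in $U_j$, with derivative $c_j\varphi(V_j)/\nu(A_j\mid A_{<j})$ outside a finite set. Integrating over $N$ shows that $Z_j$ is nondecreasing in $U_j$, and that its increment over any interval is at least the integral of $J_j$. So the level sets of $\hat z_j$ are finitely many intervals $I$, each with $\int_IJ_j\le1$.

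Let $P_j$ be the Gaussian measure of the interval that contains $U_j$. Then

$$\mathbb E\Big[\frac{P_jJ_j}{\varphi(U_j)}\ \Big|\ U_{<j}\Big]=\sum_I\Big(\int_I\varphi\Big)\Big(\int_IJ_j\Big)\le1.$$

Apply Jensen's inequality, first to this bound and then inside the definition of $J_j$. This gives

$$H(\hat z_j\mid U_{<j})=\mathbb E\log\frac1{P_j}\ge\mathbb E\log\frac{J_j}{\varphi(U_j)}\ge\log(1-\tau)+\mathbb E\log c_j+H(A_j\mid A_{<j}),$$

where the Gaussian terms cancel because $U_j$ and $V_j$ have the same law. Since $\hat z_{<j}$ is a function of $U_{<j}$, the chain rule and (13) yield

$$H(\hat z)\ge\sum_jH(\hat z_j\mid U_{<j})\ge H(\nu)-dh-O(\log d).\tag{14}$$

*Step 3: removing the exceptional event.* Call $u$ *good* if $\mathbb P(\mathcal E^c\mid U=u)\le1/\rho$, and *bad* otherwise. By (11) and Markov's inequality, $U$ is bad with probability at most $\rho^{-3}$. For good $u$, put

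$$z(u)=\hat z(u),\qquad p_u(a)=(1-\tau)\,\mathbb P(A=a,\ \mathcal E\mid U=u).$$

For bad $u$, put $z(u)=0$ and $p_u=0$. Let $\zeta$ be the law of $z(U)$, and let $p(a|z)=\mathbb E[p_U(a)\mid z(U)=z]$.

Property (i) is immediate. Since $A$ is a function of $V$, inequality (12) gives $p(a|z)\le e^{m/4}2^{d/2}\nu(a)$.

For good $u$, the two roundings give $\|z(u)-(1-\tau)\mathbb E[A\mid U=u]\|_\infty\le1$. Discarding $\mathcal E^c$ changes each coordinate of the conditional mean by at most $\rho\cdot\rho^{-1}=1$. Hence $\|z(u)-\sum_ap_u(a)a\|_\infty\le2$. This also holds for bad $u$, and averaging proves (iii).

Finally, $\hat z=z(U)$ unless $U$ is bad, so

$$H(\hat z)\le H(\zeta)+\log2+\rho^{-3}\log|Q_\rho|\le H(\zeta)+2.$$

Together with (14), this gives $H(\zeta)\ge H(\nu)-dh-O(\log d)$. Since $m=O(\log\rho)$ and $\rho\ge d\ge3$, properties (ii) and (iv) hold for a large enough absolute constant $C_1$. ∎
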